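# The regularity constant sets the rate: sharp limits on learning Koopman eigenfunctions with sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström estimators learn the Koopman operator of a Markov process at the optimal operator norm rate from few landmarks. Such guarantees are valued because they are expected to pass to the eigenfunctions. We determine how far they do for reversible dynamics with isolated slow eigenvalues. With $n$ transitions and $m\le n$ landmarks, the minimax error for a slow eigenfunction is, up to logarithms,
$$n^{-\frac1{2(1+\tau)}}+m^{-\frac{\theta}{2\tau}}.$$
Here $\tau$ is the embedding index of the kernel, and $\theta\in(0,1)$ is a ratio of elliptic integrals determined by the spectral gap and by the *constant* in the standard regularity assumption. Eigenfunctions therefore need polynomially more landmarks than the operator. Beyond an explicit threshold, no estimator learns them at the operator rate, and the best possible rate needs essentially $n$ landmarks. Beyond a second threshold, eigenvalues cannot be estimated at rate $n^{-1/2}$. A multilevel Nyström estimator attains all the rates without knowing $\theta$.

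## 1 Introduction

The slow behaviour of a stochastic system, such as the folding of a protein, is described by the leading eigenfunctions of its Koopman operator
$$(\mathcal Kf)(x)=\mathbb E[f(X_{t+1})\mid X_t=x].$$
Kernel methods estimate $\mathcal K$ on a reproducing kernel Hilbert space (RKHS) $\mathcal H$ and then diagonalize the estimate. Meanti et al. [1] made this scalable by projecting onto $m$ Nyström landmarks. For a kernel with embedding index $\tau$, they showed that $m\asymp n^{\tau/(1+\tau)}\log n$ landmarks give error $n^{-1/(2(1+\tau))}$ in the $\mathcal H\to L^2$ operator norm. They chose this norm for its bearing on the mode decomposition.

Their regularity assumption says that $\mathcal K$ acts on $\mathcal H$ with norm at most $a$, and $a$ enters their bounds as a prefactor. We show that for eigenfunctions it enters the exponent, and we compute that exponent.

**Related works.** The closest spectral guarantees are those of Kostic et al. [2] for compact self-adjoint operators. They bound spectral errors by the operator norm error times a metric distortion, which leads to biases and constants that depend on the singular values of $\mathcal K|_{\mathcal H}$. Their minimax bound concerns the operator norm. Analyses of projection estimators [3, 4] start from smoothness or approximability of the eigenfunctions. We assume neither, and the question is how much of it follows from invariance of $\mathcal H$. Invariance itself is characterized in [5].

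Several of our ideas have precedents.

- Keller and Liverani [6] proved Hölder stability of spectra under perturbations that are small from a strong to a weak norm, with an exponent depending on the constants of a Lasota–Yorke inequality. Tang [7] uses this theory for Koopman approximation.
- Harmonic measure is the classical stability exponent of analytic continuation [8].
- Regularizing each output frequency separately is the idea of the multilevel operator estimator of Jin et al. [9].
- Random sign mixtures and chains of observations are familiar from functional estimation [10, 11].

**Contributions.** We prove a joint lower bound in $n$ and $m$ that holds for every estimator and every choice of landmarks (Theorem 1). We match it with a new estimator (Theorem 2) and find the minimax exponent for eigenvalues (Theorem 3). We also give the exact modulus of continuity from operator norm error to eigenfunction error (Proposition 4). The obstruction already occurs for Sobolev kernels on the circle and finite rank operators (Theorem 5).

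**Structure of the paper.** Section 2 fixes the setting and Section 3 defines the estimator. Section 4 states the bounds, and Section 5 treats Sobolev kernels. Proofs are in the appendices.

## 2 Background

**Notation.** The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the real space $L^2_\pi$, and $\|\cdot\|$ also denotes operator norms. We write $(f\otimes g)\psi=\langle g,\psi\rangle f$. For a unit function $\varphi$, the loss is
$$\sin(f,\varphi)=\operatorname{dist}(\varphi,\mathbb Rf)\in[0,1].$$
Constants hidden in $\lesssim$ and $\asymp$ depend only on the parameters of the assumptions and of the statement at hand.

**Setting.** The process is reversible with invariant law $\pi$, so $\mathcal K$ is a self-adjoint contraction of $L^2_\pi$. As in the theorems of [1], the data are independent pairs $(x_t,y_t)$ distributed as $(X_0,X_1)$ with $X_0\sim\pi$.

**Kernel-based learning.** Let $k$ be a measurable kernel with separable RKHS $\mathcal H$ and feature map $\phi$. Let $S:\mathcal H\to L^2_\pi$ be the inclusion. The covariance and cross-covariance are $C=S^*S$ and $C_{XY}=S^*\mathcal KS$, and $C_\lambda=C+\lambda I$.

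An estimator of a function is *$m$-term* if its output is a linear combination of at most $m$ sections $k(x,\cdot)$. It may be randomized and may choose the centres freely. The value $m=\infty$ means that the output is unrestricted. The eigenfunctions of the three Nyström estimators of [1] (ridge, principal component and reduced rank regression) are $m$-term.

## 3 A multilevel Nyström estimator

We use three independent samples of $n$ pairs, which affects only constants. Let $n\ge3$ and $m\le n$, and put
$$\ell=\log n,\qquad \gamma=(\ell^2/m)^{1/\tau}.$$

**Landmarks.** Let $\tilde C$ be the empirical covariance operator of $m$ inputs from the first sample. Let $V_t\subset\mathcal H$ be the span of its eigenvectors with eigenvalue at least $t$, and let $V=V_\gamma$. Put $t_j=2^j\gamma$ for $j\ge0$, and let $Q_j$ be the spectral projector of $\tilde C$ for $[t_j,t_{j+1})$.

**Regression.** On the second sample, let $\hat R_sf$ be the minimum norm solution of
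$$\min_{g\in V_s}\ \sum_t\big(f(y_t)-g(x_t)\big)^2.$$
Define $\hat T:V\to V$ by
$$\hat T=\sum_j\hat R_{s_j}Q_j,\qquad s_j=\max\big\{\gamma,\ (t_j\ell/n)^{1/(1+\tau)}\big\}.$$
This is principal component regression in which rougher outputs are regressed on more components.

**Eigenpairs.** Number the eigenvalues of $\hat T$ from $0$ by decreasing real part, and let $\hat\varphi_i$ be a real eigenvector for the $i$-th. On the third sample, let $\hat\mu_i$ be
$$\frac{\sum_t\hat\varphi_i(x_t)\hat\varphi_i(y_t)}{\sum_t\hat\varphi_i(x_t)^2},$$
clipped to $[-1,1]$. Undefined quantities are set to zero.

The estimator $\hat\varphi_i$ is $m$-term and costs $O(nm^2+m^3\log n)$ operations. The only problem parameter it uses is $\tau$.

## 4 Learning bounds for eigenfunctions and eigenvalues

**Assumptions.** Fix $\tau\in(0,1)$ and $0<\rho<\mu_*<1\le a$. The first two assumptions are those of [1].

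**Assumption 1 (Kernel).** *The range of $S$ is dense. For $\pi$-almost every $x$, $\|\phi(x)\|_{\mathcal H}\le K$ and $\|C_\lambda^{-1/2}\phi(x)\|_{\mathcal H}^2\le c_\tau\lambda^{-\tau}$ for all $\lambda>0$.*

The last condition is equivalent to
$$\|f\|_\infty^2\le c_\tau\lambda^{-\tau}\big(\|f\|^2+\lambda\|f\|_{\mathcal H}^2\big),\qquad f\in\mathcal H.\tag{1}$$
It implies the spectral decay assumption of [1] with $\beta=\tau$, which is the case we study.

**Assumption 2 (Regularity).** $C_{XY}C_{XY}^*\preceq a^2C^2$.

By Douglas's factorization lemma [12] and injectivity of $S^*$, this is equivalent to
$$\mathcal KS=SG\quad\text{for some }G:\mathcal H\to\mathcal H\text{ with }\|G\|\le a.\tag{2}$$
Contrary to a remark in [1], reversibility does not imply it. A counterexample is $1\otimes1+\frac12\varphi\otimes\varphi$ with a centred $\pm1$ step function $\varphi$ and a Sobolev kernel.

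**Assumption 3 (Slow modes).** *The spectrum of $\mathcal K$ outside $[-\rho,\rho]$ consists of simple eigenvalues $1=\mu_0>\mu_1>\dots>\mu_r\ge\mu_*$, with $r\ge1$ and $\mu_{i-1}-\mu_i\ge\kappa>0$. Their unit eigenfunctions satisfy $\|S^*\varphi_i\|_{\mathcal H}\ge\kappa$.*

The last condition imposes no smoothness. Since $S^*$ is injective, any given system satisfies it for some $\kappa$.

**The exponent.** Define
$$\theta=\theta(a,\rho,\mu_*)=\frac{J(\mu_*)}{J(a)},\qquad J(x)=\int_\rho^x\frac{dt}{\sqrt{(t^2-\rho^2)(a^4-\rho^2t^2)}}.\tag{3}$$
This is the harmonic measure of the circle $|z|=a$, seen from $\mu_*$, in the disc slit along $[-\rho,\rho]$. Comparison with the Green function of the slit, by the maximum principle, gives
$$\frac{\operatorname{arccosh}(\mu_*/\rho)}{\operatorname{arcsinh}(a/\rho)}\le\theta\le\frac{\operatorname{arccosh}(\mu_*/\rho)}{\operatorname{arccosh}(a/\rho)}.\tag{4}$$
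In particular $\theta<1$ even for $a=1$, and $\theta\to0$ as $a\to\infty$.

**Rates.** In the lower bounds, the estimator knows $\pi$, $k$ and all parameters. The supremum runs over reversible systems with invariant law $\pi$ that satisfy Assumptions 2 and 3.

**Theorem 1 (Lower bound for eigenfunctions).** *For every $(\tau,a,\rho,\mu_*)$ there are $\kappa>0$ and a fixed pair $(\pi,k)$ satisfying Assumption 1 such that, for all $n\ge1$ and $1\le m\le\infty$, every $m$-term estimator obeys*
$$\sup_{\mathcal K}\ \mathbb E\sin(\hat\varphi,\varphi_1)\ \gtrsim\ n^{-\frac1{2(1+\tau)}}+\min(m,n)^{-\frac\theta{2\tau}}.$$

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, the estimator of Section 3 satisfies, for all $m\le n$ and $i\le r$,*
$$\mathbb E\sin(\hat\varphi_i,\varphi_i)\lesssim(\log n)^{c}\Big(n^{-\frac1{2(1+\tau)}}+m^{-\frac\theta{2\tau}}\Big),$$
$$\mathbb E|\hat\mu_i-\mu_i|\lesssim(\log n)^{c}\Big(n^{-\frac12}+m^{-\frac\theta\tau}\Big),$$
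*where $c$ depends only on $\tau$.*

Up to logarithms, the worst-case picture is therefore the following.

| Target | Optimal rate | Landmarks for that rate |
|---|---|---|
| Operator [1] | $n^{-\frac1{2(1+\tau)}}$ | $n^{\frac\tau{1+\tau}}$ suffice |
| Eigenfunction, $\theta>\frac\tau{1+\tau}$ | $n^{-\frac1{2(1+\tau)}}$ | $n^{\frac\tau{\theta(1+\tau)}}$ are necessary and sufficient |
| Eigenfunction, $\theta\le\frac\tau{1+\tau}$ | $n^{-\frac\theta{2\tau}}$ | $n$ are necessary and sufficient |

With the number of landmarks used in [1], the best eigenfunction rate is $n^{-\theta/(2(1+\tau))}$. This is polynomially worse than the optimal rate for all values of the parameters.

**Theorem 3 (Lower bound for eigenvalues).** *For every $(\tau,a,\rho,\mu_*)$ and $\epsilon>0$ there are $\kappa>0$ and a fixed pair $(\pi,k)$ satisfying Assumption 1 such that every estimator obeys*
$$\sup_{\mathcal K}\ \mathbb E|\hat\mu-\mu_1|\gtrsim n^{-1/2}+n^{-\theta/\tau-\epsilon}.$$

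The minimax exponent for eigenvalues is thus $\min\{1/2,\theta/\tau\}$.

**Koopman mode decomposition.** The same exponent measures what an operator norm guarantee alone says about an eigenfunction.

**Proposition 4 (Modulus of continuity).** *Let $\mathcal K,\mathcal K'$ satisfy Assumptions 1–3 with the same $(\pi,k)$. If $\|(\mathcal K-\mathcal K')S\|\le\epsilon$, then $\sin(\varphi_1',\varphi_1)\lesssim\epsilon^\theta$. For the pair $(\pi,k)$ of Theorem 1, this order is attained for every $\epsilon\in(0,1]$.*

**Non-i.i.d. data.** Theorem 1 also holds for a stationary trajectory with $n$ transitions, as its proof shows. We claim Theorems 2 and 3 only for independent pairs.

## 5 An example with Sobolev kernels

The kernel of Theorem 1 is designed to attain $\theta$ exactly, but standard kernels come close. Let $\pi$ be uniform on $\mathbb R/\mathbb Z$, let $s\ge1$ be an integer, and let
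$$k(x,y)=1+2\sum_{l\ge1}l^{-2s}\cos 2\pi l(x-y).\tag{5}$$
Assumption 1 holds with $\tau=1/(2s)$.

**Theorem 5.** *Let $b\ge2$ be an integer and $z\in(0,1)$. Suppose that*
$$\rho(1+z^{-1})<1,\qquad \mu_*<\tfrac\rho2(z+z^{-1}),\qquad a>\tfrac\rho2(b^s+b^{-s}+z^{-1}).$$
*For the kernel (5) and some $\kappa>0$, every $m$-term estimator with $1\le m\le\infty$ obeys*
$$\sup_{\mathcal K}\ \mathbb E\sin(\hat\varphi,\varphi_1)\gtrsim\min(m,n)^{-\alpha},\qquad\alpha=\frac{\log(1/z)}{\log b}.$$
*The supremum may be restricted to systems whose transition density is a trigonometric polynomial.*

The underlying system randomly applies $x\mapsto bx$ or one of its inverse branches. Its slow eigenfunction is the Weierstrass function $\sum_lz^l\cos(2\pi b^lx)$. By (4), the ratio of $\alpha$ to the sharp exponent $\theta/(2\tau)$ tends to $1$ when $a\to\infty$, $b$ is maximal, and $\mu_*$ approaches its upper limit.

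For instance, take $s=1$, $b=16$, $z=\frac12$, $\rho=\frac14$, $\mu_*=0.3$ and $a=2.3$. By [1], the operator is learned at rate $n^{-1/3}$ from $n^{1/3}\log n$ landmarks. With that many landmarks, the worst-case eigenfunction error is at least $n^{-1/12}$, up to logarithms. No estimator of any kind beats $n^{-1/4}$.

## 6 Conclusions

Sketching preserves the operator norm rate, but under the same regularity assumption it has a polynomial cost for eigenfunctions. That cost and the statistical limit are both governed by the harmonic measure (3). These are minimax statements, and a particular system, especially a smoothing one, can be much easier. The sharp exponents remain open for non-reversible dynamics and for kernels with $\beta<\tau$.

## A Regularity of the slow eigenfunctions

### A.1 A doubly orthogonal system

Put
$$I(z)=\int_0^z\frac{dt}{\sqrt{(\rho^2-t^2)(a^4-\rho^2t^2)}},\qquad g(z)=\sin\frac{\pi I(z)}{2I(\rho)},\qquad\log R=\frac{\pi J(a)}{2I(\rho)}.$$
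The function $g$ is Schwarz's conformal map of the disc $|z|<a$ onto the ellipse with foci $\pm1$ and sum of semi-axes $R$ [13, Ch. VI]. It is real on the real axis and maps $[-\rho,\rho]$ onto $[-1,1]$. It extends conformally across the circle because both boundaries are analytic.

For $x\in[\rho,a]$ we have $I(x)=I(\rho)+iJ(x)$. Hence $g$ increases there, and $g(\mu_*)=\cosh(\theta\log R)$.

Let $P_0=1$ and $P_l=\sqrt2\,T_l\circ g$ for $l\ge1$, where $T_l$ is the Chebyshev polynomial. Let $\sigma$ and $\sigma_a$ be the laws of $g^{-1}((w+w^{-1})/2)$ for $w$ uniform on $|w|=1$ and on $|w|=R$, respectively. They are supported on $[-\rho,\rho]$ and on $|z|=a$.

The identity $T_l((w+w^{-1})/2)=(w^l+w^{-l})/2$ shows that the $P_l$ are orthonormal in $L^2(\sigma)$ and orthogonal in $L^2(\sigma_a)$. It also gives
$$w_l^2:=\int|P_l|^2d\sigma_a=\cosh(2l\log R),\qquad p_l:=P_l(\mu_*)\asymp R^{l\theta},\tag{6}$$
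and
$$\max_{[-\rho,\rho]}|P_l|\le\sqrt2,\qquad\max_{|z|\le a}|P_l|\le\sqrt2R^l.\tag{7}$$

### A.2 Approximation from the RKHS

**Lemma A.1.** *Under Assumptions 1–3, for every $i\le r$ and $\epsilon>0$ there is $f\in\mathcal H$ with $\|f-\varphi_i\|\lesssim\epsilon^\theta$ and $\|f\|_{\mathcal H}\lesssim\epsilon^{\theta-1}$.*

*Proof.* For $\epsilon\ge1$ take $f=0$. Otherwise choose $l$ with $R^l\asymp1/\epsilon$ and put
$$F(z)=P_l(z)\prod_{j\ne i}(z-\mu_j),\qquad h=\frac{S^*\varphi_i}{\|S^*\varphi_i\|_{\mathcal H}^2},\qquad f=\frac{F(G)h}{F(\mu_i)}.$$
We have $\|h\|_{\mathcal H}\le1/\kappa$ and $\langle Sh,\varphi_i\rangle=1$. Since $r\le1/\kappa$, also $|F(\mu_i)|\ge\kappa^rp_l\gtrsim R^{l\theta}$.

Von Neumann's inequality [14] states that $\|F(G)\|\le\max_{|z|\le a}|F|$ when $\|G\|\le a$. With (7), this gives $\|f\|_{\mathcal H}\lesssim R^{l(1-\theta)}$.

By (2), $Sf=F(\mathcal K)Sh/F(\mu_i)$. Its component along $\varphi_i$ is $\varphi_i$, and its other slow components vanish. By the spectral theorem and (7), the remainder has norm $\lesssim R^{-l\theta}$. ∎

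*Proof of the upper bound in Proposition 4.* With $f$ from Lemma A.1,
$$\|(\mathcal K'-\mu_1)\varphi_1\|=\|(\mathcal K'-\mathcal K)\varphi_1\|\le\epsilon\|f\|_{\mathcal H}+2\|f-\varphi_1\|\lesssim\epsilon^\theta.$$
The number $\mu_1'$ is the largest Rayleigh quotient of $\mathcal K'$ on centred functions, so $\mu_1-\mu_1'\lesssim\epsilon^\theta$. By symmetry, $|\mu_1-\mu_1'|\lesssim\epsilon^\theta$. Thus $\|(\mathcal K'-\mu_1')\varphi_1\|\lesssim\epsilon^\theta$, and the gap around $\mu_1'$ gives the claim. ∎

## B Error of the multilevel estimator

We prove Theorem 2. Both losses are bounded, so we may assume that $n$ exceeds a large constant and that $\gamma$ is below a small one. We may also discard events of probability $O(1/n)$. Put
$$\varepsilon_n=(\ell/n)^{\frac1{2(1+\tau)}},\qquad e_n=\ell\,(\varepsilon_n+\gamma^{\theta/2}).$$
Sums over $j$ run over the $O(\ell)$ bands with $t_j\le K^2$, since the other $Q_j$ vanish.

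### B.1 The landmark spaces

By [1, Lemma J.3], if $\gamma\le\|C\|$, then with probability $1-\delta$,
$$\|C_\gamma^{-1/2}(\tilde C-C)C_\gamma^{-1/2}\|\le\tfrac43y+\sqrt{2y},\qquad y=\frac{c_\tau\log(8K^2/(\delta\gamma))}{m\gamma^\tau}.$$
Here $\|C\|\ge\kappa^2$, and $\delta=1/n$ gives $y\lesssim1/\ell$. We condition on landmarks for which the norm is at most $1/2$. Writing $\tilde q(f)=\langle f,\tilde Cf\rangle_{\mathcal H}$, we get
$$\tfrac13\big(2\tilde q(f)-\gamma\|f\|_{\mathcal H}^2\big)\le\|f\|^2\le2\tilde q(f)+\gamma\|f\|_{\mathcal H}^2.$$
In particular $\tilde q(f)/3\le\|f\|^2\le3\tilde q(f)$ on $V$, so we may regard $V$ as a subspace of $L^2_\pi$.

For $t\ge\gamma$, with distances taken in $L^2_\pi$, we obtain
$$\operatorname{dist}(f,V_t)\le\sqrt{3t}\,\|f\|_{\mathcal H}\qquad(f\in\mathcal H),\tag{8}$$
$$\|f\|_{\mathcal H}\le\sqrt{3/t}\,\|f\|,\qquad\|f\|_\infty^2\le4c_\tau t^{-\tau}\|f\|^2\qquad(f\in V_t),\tag{9}$$
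$$\|Q_jf\|\le3\operatorname{dist}(f,V_{t_{j+1}})\qquad(f\in V).\tag{10}$$
For (8), apply the upper inequality to the part of $f$ that is $\mathcal H$-orthogonal to $V_t$. For (9), use $t\|f\|_{\mathcal H}^2\le\tilde q(f)$ and (1). For (10), note that $Q_j$ does not increase $\tilde q$ and vanishes on $V_{t_{j+1}}$.

Finally, (8) and Lemma A.1 with $\epsilon=\sqrt t$ give
$$\operatorname{dist}(\varphi_i,V_t)\lesssim t^{\theta/2}.\tag{11}$$

### B.2 Error on each band

Let $\Pi_t$ be the $L^2_\pi$-orthogonal projector onto $V_t$, and put $\Pi=\Pi_\gamma$ and $T=\Pi\mathcal K|_V$. Define
$$\delta_j=\Big(\frac{\ell}{nt_j^\tau}\Big)^{\frac1{2(1+\tau)}}=\varepsilon_n\,t_j^{-\frac\tau{2(1+\tau)}}.$$
Since $t_j^\tau\ge\ell/n$, we have $s_j\le t_j$, so $Q_j$ maps into $V_{s_j}$.

*Variance.* Let $\mathbf e(x)$ list an $L^2_\pi$-orthonormal basis of $V_{s_j}$. By (9), $|\mathbf e(x)|^2\le B:=4c_\tau s_j^{-\tau}$. The matrices $\mathbf e(x_t)\mathbf e(x_t)^\top$ and $\mathbf e(x_t)\mathbf e(y_t)^\top$ therefore have norm at most $B$, and so do their left and right second moments. Their means represent the identity and $\Pi_{s_j}\mathcal K|_{V_{s_j}}$.

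The dimension is at most $n$, and $B\ell/n\lesssim1/\ell$. By the matrix Bernstein inequality [15, Thm. 1.6], both averages are within $O(\sqrt{B\ell/n})$ of their means, simultaneously for all $j$, with probability $1-O(1/n)$. On $V_{s_j}$, the operator $\hat R_{s_j}$ is the inverse of the first average times the second. Hence
$$\|(\hat R_{s_j}-\Pi_{s_j}\mathcal K)Q_jf\|\lesssim\sqrt{s_j^{-\tau}\ell/n}\;\|Q_jf\|\le\delta_j\|Q_jf\|.$$

*Bias.* If $s_j=\gamma$, then $\Pi_{s_j}=\Pi$. Otherwise $s_j/t_j=\delta_j^2$, and (2), (8) and (9) give
$$\|(\Pi-\Pi_{s_j})\mathcal KQ_jf\|\le\sqrt{3s_j}\,a\,\|Q_jf\|_{\mathcal H}\le3a\delta_j\|Q_jf\|.$$

With $\Delta=\hat T-T$, we conclude that
$$\|\Delta f\|\lesssim\sum_j\delta_j\|Q_jf\|\qquad(f\in V).$$
The $\delta_j$ decrease geometrically, so $\|\Delta\|\lesssim\delta_0\le\ell^{-1/(2(1+\tau))}$, which is small. By (10) and (11), also
$$\|\Delta\Pi\varphi_i\|\lesssim\sum_j\delta_jt_j^{\theta/2}\lesssim e_n.\tag{12}$$
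The last step holds because the summand is monotone in $j$, is at most $\gamma^{\theta/2}$ at the first band, and is $O(\varepsilon_n)$ at the last.

### B.3 Eigenfunctions

The self-adjoint operator $T$ has at most $r+1$ eigenvalues above $\rho$, by the min-max principle. Moreover,
$$\|(T-\mu_i)\Pi\varphi_i\|\le\|\Pi\varphi_i-\varphi_i\|\lesssim\gamma^{\theta/2}.$$
So its $i$-th eigenvalue is simple, lies within $O(\gamma^{\theta/2})$ of $\mu_i$, and is separated from the others by a constant gap. A corresponding unit eigenvector $\psi_i$ satisfies $\|\psi_i-\varphi_i\|\lesssim\gamma^{\theta/2}$.

For $0\le u\le1$, the spectrum of $T+u\Delta$ lies within $\|\Delta\|$ of that of $T$. By continuity in $u$, the $i$-th eigenvalue $\tilde\mu$ of $\hat T$ is the only one near $\mu_i$ and is simple. It is therefore real.

Write $\hat\varphi_i=\alpha\psi_i+\psi'$ with $\psi'\perp\psi_i$. Projecting $(T-\tilde\mu)\hat\varphi_i=-\Delta\hat\varphi_i$ onto $\psi_i^\perp$ gives
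$$\|\psi'\|\lesssim|\alpha|\,\|\Delta\psi_i\|+\|\Delta\|\,\|\psi'\|.$$
Absorb the last term and use (12). This yields $\|\psi'\|\lesssim|\alpha|e_n$, hence $\sin(\hat\varphi_i,\varphi_i)\lesssim e_n$.

### B.4 Eigenvalues

Normalize $f=\hat\varphi_i$ so that $\|f\|=1$. Then $|\langle f,\mathcal Kf\rangle-\mu_i|\le2\sin^2(f,\varphi_i)\lesssim e_n^2$. By (9)–(11),
$$\|f\|_{L^4}\le\sum_j\|Q_jf\|_\infty^{1/2}\|Q_jf\|^{1/2}\lesssim\sum_jt_j^{-\tau/4}\big(t_j^{\theta/2}+e_n\big)\lesssim\ell+\gamma^{-\tau/4}e_n.$$

Let $A_1$ and $A_2$ be the averages of $f(x_t)f(y_t)$ and $f(x_t)^2$ over the third sample. Since $\gamma^{-\tau}\le n$, their conditional standard deviations are at most
$$n^{-1/2}\|f\|_{L^4}^2\lesssim\ell^2n^{-1/2}+e_n^2.$$
Treating $A_2\ge\frac12$ and $A_2<\frac12$ separately gives $|\hat\mu_i-\mu_i|\le2|A_1-\mu_i|+4|A_2-1|$. Therefore $\mathbb E|\hat\mu_i-\mu_i|\lesssim\ell^2n^{-1/2}+e_n^2$. As $\varepsilon_n^2\le(\ell/n)^{1/2}$, Theorem 2 follows. ∎

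## C Hiding part of an eigenfunction

A *sign family of size $N$* consists of disjoint sets $B_i$ with $\pi(B_i)=1/N$ and functions $\chi_i$ vanishing outside $B_i$, such that
$$\|\chi_i\|^2=1/N,\qquad\langle k(x,\cdot),\chi_i\rangle=0\quad\text{for }x\notin B_i.$$
For $\omega\in\{\pm1\}^N$, put $u_\omega=\sum_i\omega_i\chi_i$. The first lemma is a form of Assouad's argument [16].

**Lemma C.1.** *Let $\varphi_\omega=\bar\varphi+\delta u_\omega$ be unit functions, with $\bar\varphi\perp\chi_i$ for all $i$ and $0<\delta\le\frac12$. Suppose that changing one sign of $\omega$ changes the law of the data by at most $\frac12$ in total variation. Then every estimator has $\max_\omega\mathbb E_\omega\sin(\hat\varphi,\varphi_\omega)\ge\delta/4$.*

*Proof.* We may assume $\|\hat\varphi\|=1$ and $\langle\hat\varphi,\bar\varphi\rangle\ge0$. Let $W$ be the fraction of indices with $\operatorname{sign}\langle\hat\varphi,\chi_i\rangle\ne\omega_i$.

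If $\langle\hat\varphi,\varphi_\omega\rangle\ge0$, the multiple of $\hat\varphi$ nearest to $\varphi_\omega$ is nonnegative, so the loss is at least $\delta\sqrt W$. Otherwise $|\langle\hat\varphi,\varphi_\omega\rangle|\le\delta$, and the loss exceeds $\delta$. In both cases the loss is at least $\delta W$. For uniform $\omega$, each sign is wrong with probability at least $1/4$. ∎

**Lemma C.2.** *Let $\mathcal K$ be reversible with pair law at least $c_0\,\pi\otimes\pi$, and let $\varphi$ be a unit eigenfunction with nonzero eigenvalue. Take a sign family with $\mathcal K\chi_i=0$, and a unit function $h$ orthogonal to $1$ and to every $\chi_i$. Suppose that $\|h\|_\infty,\|\chi_i\|_\infty\le M$ and $\langle h,\varphi\rangle>0$.*

*Let $O_\omega$ rotate $h$ towards $u_\omega$ by an angle $0<\eta\le c_0/(8M^2)$, fixing the orthogonal complement of their span. Then $\mathcal K_\omega=O_\omega\mathcal KO_\omega^*$ is a reversible Koopman operator with invariant law $\pi$. If $N\ge4\min(m,n)$, every $m$-term estimator has*
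$$\max_\omega\mathbb E_\omega\sin(\hat\varphi,O_\omega\varphi)\ge\tfrac14\langle h,\varphi\rangle\sin\eta.$$

*Proof.* Put $d_\omega=(\cos\eta-1)h+(\sin\eta)u_\omega$. For $f\perp u_\omega$ we have $O_\omega f=f+\langle h,f\rangle d_\omega$. The range of $\mathcal K$, which contains $1$ and $\varphi$, is orthogonal to every $\chi_i$. Hence
$$\mathcal K_\omega-\mathcal K=d_\omega\otimes\mathcal Kh+\mathcal Kh\otimes d_\omega+\langle h,\mathcal Kh\rangle\,d_\omega\otimes d_\omega.\tag{13}$$
The integral kernel of (13) is symmetric, has zero marginals, and is bounded by $8M^2\eta\le c_0$. Adding it to the pair law thus gives a symmetric probability measure with marginals $\pi$.

The functions $O_\omega\varphi=\varphi+\langle h,\varphi\rangle d_\omega$ have the form required in Lemma C.1, with $\delta=\langle h,\varphi\rangle\sin\eta$.

Suppose $N\ge4n$. By (13), changing $\omega_i$ leaves the law unchanged on the event that no observed state lies in $B_i$. The complement has probability at most $2n/N\le\frac12$, for independent pairs and for a stationary trajectory alike. Lemma C.1 applies.

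Suppose $N\ge4m$. Every combination of $m$ kernel sections is orthogonal to at least $3N/4$ of the $\chi_i$, so its loss is at least $\delta\sqrt{3/4}$. ∎

## D Lower bound for eigenfunctions

### D.1 The base system

The state is $x=(\zeta,\nu,v)$, with independent coordinates under $\pi$:

- $\zeta$ takes the values $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$;
- $\nu\in[-\rho,\rho]$ has the law $\sigma$ of Appendix A.1;
- $v$ is uniform on $[0,1)$.

At each step $v$ is redrawn. Independently, one of three reversible moves is made:

- with probability $1-\mu_*$, redraw $(\zeta,\nu)$;
- with probability $\mu_*-\rho$, redraw $\nu$ and the sign of $\zeta$;
- with probability $\rho$, keep $\nu$ and multiply $\zeta$ by a random sign of mean $\nu/\rho$.

The pair law is at least $(1-\mu_*)\pi\otimes\pi$. With $\varphi=\zeta^2-1\in\{\pm1\}$,
$$\mathcal K\varphi=\mu_*\varphi,\qquad\mathcal K\big(\zeta f(\nu)\big)=\zeta\,\nu f(\nu).\tag{14}$$

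Let $\mathcal M=\mathbb R\varphi\oplus\zeta L^2(\sigma)$. The orthogonal complement of $\mathbb R1\oplus\mathcal M$ consists of two eigenspaces. The functions $P_l(\nu)$ and $\varphi P_l(\nu)$ with $l\ge1$ have eigenvalue $\rho$. The functions with zero mean in $v$ have eigenvalue $0$. Thus the only spectrum outside $[-\rho,\rho]$ consists of the simple eigenvalues $1$ and $\mu_*$.

### D.2 The kernel

Define, on $\mathcal M$,
$$\Psi_l=p_l\varphi+\zeta P_l(\nu),\qquad\Lambda=\sum_{l\ge0}w_l^{-2}\,\Psi_l\otimes\Psi_l.$$
The series of integral kernels converges uniformly, by (6), (7) and $\theta<1$.

**Lemma D.1.** *For every $j\ge0$, the operator $\Lambda$ has an eigenvalue $\lambda_j\asymp2^{-j/\tau}$ with a unit eigenfunction $h_j\in\mathcal M$ such that $\|h_j\|_\infty\lesssim1$ and $\langle h_j,\varphi\rangle\asymp\lambda_j^{\theta/2}$.*

*Proof.* Choose $L\ge0$ with $R^{-2L}\asymp2^{-j/\tau}$. For $t\in(w_{L+1}^{-2},w_L^{-2})$, put
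$$c_l=\frac{p_l}{tw_l^2-1},\qquad h=\varphi+\zeta\sum_lc_lP_l(\nu).$$
On this interval $\sum_lp_lc_l$ decreases continuously from $+\infty$ to $-\infty$. Fix $t$ so that the sum equals $1$. Since $\langle h,\Psi_l\rangle=p_l+c_l=tw_l^2c_l$, we get
$$\Lambda h=t\sum_lc_l\Psi_l=th.$$

The ratios $w_{l+1}/w_l$ are at least $w_1>1$. Hence $|tw_l^2-1|\gtrsim\max(1,R^{2(l-L)})$ for $l\notin\{L,L+1\}$. Summing geometric series over these $l$, and using $0<\theta<1$, gives
$$\sum|c_l|\lesssim p_L,\qquad\sum p_l|c_l|\lesssim p_L^2.$$

The equation defining $t$ now implies $|p_Lc_L+p_{L+1}c_{L+1}|\lesssim p_L^2$. One of $tw_L^2$ and $tw_{L+1}^2$ is bounded away from $1$. So one of these two terms is $O(p_L^2)$, and therefore both are.

Since also $|c_L|\ge p_L$, we obtain $p_L\le\|h\|\le\|h\|_\infty\lesssim p_L$. Take $\lambda_j=t$ and $h_j=h/\|h\|$. Then $\langle h_j,\varphi\rangle\asymp p_L^{-1}\asymp t^{\theta/2}$. ∎

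For $j\ge0$ and $1\le i\le2^j$, let $\chi_{j,i}(v)$ be the Haar function equal to $\pm1$ on the two halves of the $i$-th dyadic interval of length $2^{-j}$.

Consider the orthogonal complement of $1$, $\mathcal M$ and these Haar functions. It has an orthonormal basis $(f_i)$ of bounded eigenfunctions of $\mathcal K$ with eigenvalues in $\{0,\rho\}$, obtained from products of the bases in the three coordinates. Choose $\epsilon_i>0$ with $\sum_i\epsilon_i^\tau\|f_i\|_\infty^2\le1$, and set
$$k(x,y)=1+\sum_l\frac{\Psi_l(x)\Psi_l(y)}{w_l^2}+\sum_{j,i}2^j\lambda_j\,\chi_{j,i}(x)\chi_{j,i}(y)+\sum_i\epsilon_if_i(x)f_i(y).\tag{15}$$
The four blocks are orthogonal both in $\mathcal H$ and in $L^2_\pi$. For each $j$, the $\chi_{j,i}$ form a sign family of size $2^j$.

**Lemma D.2.** *The kernel (15) and the base system satisfy Assumptions 1–3.*

*Proof.* The kernel is bounded because $\tau<1$. The range of $S$ is dense because $\Psi_l/p_l\to\varphi$ in $L^2_\pi$.

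It suffices to check (1) on each block for $\lambda\le1$. For $f=\sum c_l\Psi_l$ we have $\|f\|^2=\langle f,\varphi\rangle^2+\sum c_l^2$ and $\|f\|_{\mathcal H}^2=\sum w_l^2c_l^2$. By Cauchy–Schwarz,
$$\|f\|_\infty^2\lesssim\Big(1+\sum_l\frac1{1+\lambda w_l^2}\Big)\big(\|f\|^2+\lambda\|f\|_{\mathcal H}^2\big),$$
and the first factor is $O(1+\log(1/\lambda))$. The corresponding factors for the last two blocks are at most
$$\sum_j2^j\min(1,\lambda_j/\lambda)\lesssim\lambda^{-\tau},\qquad\sum_i(\epsilon_i/\lambda)^\tau\|f_i\|_\infty^2\le\lambda^{-\tau}.$$

For Assumption 2, only the second block needs an argument, since $\mathcal K$ is a diagonal contraction on the others. Let $F$ be analytic near $|z|\le a$ and real on the real axis. The Chebyshev expansion of $F\circ g^{-1}$ gives $F=\sum c_lP_l$, uniformly on the closed disc. Hence
$$\sum c_l\Psi_l=F(\mu_*)\varphi+\zeta F(\nu),\qquad\Big\|\sum c_l\Psi_l\Big\|_{\mathcal H}^2=\int|F|^2d\sigma_a.$$
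By (14), $\mathcal K$ replaces $F(z)$ by $zF(z)$, which multiplies this norm by exactly $a$. Such functions are dense in the block, so (2) holds.

Finally, $\|S^*1\|_{\mathcal H}=1$ and $\|S^*\varphi\|_{\mathcal H}\ge\langle\varphi,\Psi_0\rangle=1$, which gives Assumption 3. ∎

### D.3 Proof of Theorem 1

*The second term.* Choose the least $j$ with $2^j\ge4\min(m,n)$. Apply Lemma C.2 with $h=h_j$, the family $(\chi_{j,i})_i$, and a fixed small $\eta$.

Both $h_j$ and $u_\omega$ are eigenfunctions of $SS^*$ with the same eigenvalue $\lambda_j$. Thus $O_\omega$ commutes with $SS^*$, and it preserves the norms $\|f\|$, $\|f\|_{\mathcal H}$ and $\|S^*f\|_{\mathcal H}$. Every $\mathcal K_\omega$ therefore satisfies Assumptions 2 and 3 with exactly the constants of $\mathcal K$. The resulting lower bound is of order
$$\langle h_j,\varphi\rangle\asymp\min(m,n)^{-\theta/(2\tau)}.$$

*The first term.* Choose $j\ge1$ with $2^j\asymp n^{\tau/(1+\tau)}$, and form $u_\omega$ at level $j$. Put
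$$\delta=\eta\sqrt{\lambda_j},\qquad\varphi_\omega=\sqrt{1-\delta^2}\,\chi_{0,1}+\delta u_\omega.$$
For small $\eta$, the transition densities $1+\mu_*\varphi_\omega(x)\varphi_\omega(y)$ are at least $(1-\mu_*)/2$. On the centred part of $\mathcal H$, the corresponding operators have norm
$$\mu_*\|\varphi_\omega\|_{\mathcal H}\|S^*\varphi_\omega\|_{\mathcal H}\le\mu_*\big(1+O(\eta^2)\big)\le1.$$
Also $\|S^*\varphi_\omega\|_{\mathcal H}^2\ge\lambda_0/2$, so Assumptions 2 and 3 hold for a suitable $\kappa$.

Changing one sign gives a $\chi^2$ divergence $O(\delta^22^{-j})$ between pair laws. The Kullback–Leibler divergence between the laws of the data, for pairs or a trajectory, is thus $O(n\delta^22^{-j})=O(\eta^2)$. Pinsker's inequality and Lemma C.1 give the bound $\delta/4\asymp n^{-1/(2(1+\tau))}$. ∎

*Sharpness in Proposition 4.* Use the rotated operators at level $j$. By (13) and $S^*\mathcal K=G^*S^*$,
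$$\|(\mathcal K_\omega-\mathcal K)S\|\lesssim\|S^*h_j\|_{\mathcal H}+\|S^*u_\omega\|_{\mathcal H}=2\sqrt{\lambda_j}.$$
On the other hand, $\sin(\varphi,O_\omega\varphi)\ge\langle h_j,\varphi\rangle\sin\eta\gtrsim\lambda_j^{\theta/2}$. Choose $j$ so that $\sqrt{\lambda_j}$ is comparable to a small multiple of $\epsilon$. ∎

## E Lower bound for eigenvalues

We prove Theorem 3. Choose $\rho'<\rho$, $a'<a$ and $\mu_*<\mu'<\min(1,a')$, together with an integer $q\ge1$, such that $\theta'=\theta(a',\rho',\mu')$ satisfies
$$\Big(1+\frac1{2q}\Big)\frac{\theta'}\tau\le\frac\theta\tau+\epsilon.$$
This is possible by continuity of (3). Build $(\pi,k,\mathcal K)$ as in Appendices D.1 and D.2 with the primed parameters. The construction needs only $\rho'<\mu'<\min(1,a')$, and it gives norm $a'$ on the centred part of $\mathcal H$.

The term $n^{-1/2}$ follows from Le Cam's two-point bound [16], applied to the densities $1+\mu\chi_{0,1}(x)\chi_{0,1}(y)$ with $\mu\in\{\mu_*,\mu_*+\eta/\sqrt n\}$ and $\eta$ small.

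### E.1 Two families

Choose the least $N=2^j$ with $N\ge16(2n)^{1+1/(2q)}$. Put $u_0=h_j$, and for $1\le s\le q$ put $u_s=\sum_i\omega_{s,i}\chi_{j+s,i}$ with independent uniform signs. For $\xi\in[0,1]$, define
$$\mathcal K_{\xi,\omega}=\mathcal K+\eta\Delta_{\xi,\omega},\qquad\Delta_{\xi,\omega}=\sum_{s=1}^q\big(u_{s-1}\otimes u_s+u_s\otimes u_{s-1}\big)+\xi\,u_q\otimes u_q.$$

The $u_s$ are bounded, centred, orthonormal eigenfunctions of $SS^*$ with comparable eigenvalues. So the integral kernel of $\Delta_{\xi,\omega}$ and its norms on $L^2_\pi$ and $\mathcal H$ are bounded uniformly in $j$. For a fixed small $\eta$, the slack in the primed parameters ensures that every $\mathcal K_{\xi,\omega}$ is a reversible Koopman operator satisfying Assumptions 2 and 3.

### E.2 Separation

Let $\mu(\xi)$ be the eigenvalue near $\mu'$. It does not depend on $\omega$, because changing signs of Haar functions is an orthogonal map that commutes with $\mathcal K$ and fixes $h_j$.

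Let $\psi$ be the unit eigenfunction and $z_s=\langle\psi,u_s\rangle$. First order perturbation theory gives $d\mu/d\xi=\eta z_q^2$. With $z_{q+1}:=\xi z_q$, the eigenvalue equation yields
$$\mu(\xi)z_s=\eta(z_{s-1}+z_{s+1}),\qquad1\le s\le q.$$
Solving backwards gives $|z_0|+|z_1|\lesssim|z_q|$.

Write the projection of $\psi$ onto $\mathcal M$ as $\alpha\varphi+\psi'$ with $\psi'\perp\varphi$. For small $\eta$ we have $|\alpha|\ge\frac12$. The eigenvalue equation on $\mathcal M$ reads
$$(\mu(\xi)-\mathcal K)(\alpha\varphi+\psi')=\eta z_1h_j,$$
so $\|\psi'\|\lesssim|z_1|$. Since $z_0=\alpha\langle\varphi,h_j\rangle+\langle\psi',h_j\rangle$, it follows that $\langle\varphi,h_j\rangle\lesssim|z_q|$. Integrating in $\xi$ gives
$$\mu(1)-\mu(0)\gtrsim N^{-\theta'/\tau}\gtrsim n^{-\theta/\tau-\epsilon}.\tag{16}$$

### E.3 Indistinguishability

The *cell* of a state is the dyadic interval of length $1/N$ containing its coordinate $v$. Under every $\mathcal K_{\xi,\omega}$, the $2n$ observed cells are independent and uniform. Indeed, this holds for $\mathcal K$, and each term of $\Delta_{\xi,\omega}$ has a factor with zero integral on every cell.

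A *chain* is a sequence of distinct observed pairs, each given an orientation, in which the head of each pair shares a cell with the tail of the next. It is *closed* if the last head also shares a cell with the first tail. Let $\mathcal B$ be the event that there is a chain of length $2q+1$, or a closed chain of length at most $2q$. A union bound gives
$$\mathbb P(\mathcal B)\le\frac{(2n)^{2q+1}}{N^{2q}}+\sum_{c=1}^{2q}\Big(\frac{2n}N\Big)^c\le\frac14.$$

Let $D$ be the density of $\pi\otimes\pi$ with respect to the pair law of $\mathcal K$. It exists and is at most $1/(1-\mu')$. Relative to the base law of the data, the mixture over $\omega$ has density
$$\mathbb E_\omega\prod_{t=1}^n\big(1+\eta D(x_t,y_t)\Delta_{\xi,\omega}(x_t,y_t)\big).$$

Expand the product. Each term selects some pairs and labels their two ends with indices in $\{0,\dots,q\}$ that differ by at most one. Its expectation vanishes unless each sign $\omega_{s,i}$ occurs an even number of times. In that case, the ends with nonzero labels can be matched in couples that have the same label and the same cell.

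A term involving $\xi$ contains a pair labelled $(q,q)$. Follow the matching from both ends of this pair. We obtain either a closed chain or a chain that reaches label $0$ in both directions. The latter has length at least $2q+1$. In either case $\mathcal B$ occurs.

The mixtures for $\xi=0$ and $\xi=1$ therefore agree outside $\mathcal B$, and their total variation distance is at most $1/4$. Le Cam's bound and (16) complete the proof. ∎

## F Lower bound for Sobolev kernels

We prove Theorem 5. Let
$$Uf(x)=f(bx),\qquad Ef(x)=\tfrac12\big(f(x)+f(-x)\big),\qquad e(x)=\sqrt2\cos2\pi x.$$
The operators $U$, $U^*$ and $E$ are Markov, and $E$ commutes with the other two. Set
$$\mathcal K=(1-\rho)\,1\otimes1+\frac\rho2(U+U^*)E+\frac\rho{2z}\,e\otimes e.$$
This is a reversible Koopman operator whose pair law is at least $(1-\rho-\rho/z)\,\pi\otimes\pi$.

**Spectrum and norm.** Since $U^*U=I$ and $U^*e=0$, the unit function
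$$\varphi=\sqrt{1-z^2}\sum_{l\ge0}z^lU^le$$
is an eigenfunction with eigenvalue $\mu=\frac\rho2(z+z^{-1})\in(\mu_*,1)$. On centred functions, $\mathcal K$ is a positive rank one perturbation of an operator of norm at most $\rho$. Hence $\mu$ is simple, and the rest of the spectrum there lies in $[-\rho,\rho]$.

On the centred part of $\mathcal H$, the operators $U$, $U^*$, $E$ and $e\otimes e$ have norms $b^s$, $b^{-s}$, $1$ and $1$. So $\mathcal K$ has norm strictly below $a$ there.

**Rotation.** Choose the least $N=b^L$ with $N\ge4\min(m,n)$, and put $h=U^Le$. Let $\chi$ be the $(2s+1)$-th derivative of a smooth bump supported in $(0,1)$, normalized in $L^2(0,1)$. For $|x|\le\frac12$ and $0\le i<N$, put
$$\chi_i(x)=\chi(2Nx-i)-\chi(-2Nx-i),\qquad B_i=\{i<2N|x|<i+1\}.$$
The section $k(x,\cdot)$ is a polynomial of degree $2s$ on every arc that avoids $x$, and $\chi$ is orthogonal to such polynomials. So this is a sign family. The $\chi_i$ are odd, hence orthogonal to $h$ and annihilated by $\mathcal K$.

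Differentiating or integrating $s$ times gives
$$\|h\|_{\mathcal H},\ \|u_\omega\|_{\mathcal H}\lesssim N^s,\qquad\|S^*h\|_{\mathcal H},\ \|S^*u_\omega\|_{\mathcal H}\lesssim N^{-s}.$$
The norm of $f\otimes f'$ on $\mathcal H$ is $\|f\|_{\mathcal H}\|S^*f'\|_{\mathcal H}$. Therefore $O_\omega$ and its inverse have norm $1+O(\eta)$ on $\mathcal H$, and every $\mathcal K_\omega$ satisfies Assumption 2 for a fixed small $\eta$.

Assumption 3 holds because the spectrum is unchanged and
$$\|S^*O_\omega\varphi\|_{\mathcal H}\ge\langle O_\omega\varphi,e\rangle=\sqrt{1-z^2}.$$
Lemma C.2 gives a lower bound of order $\langle h,\varphi\rangle\asymp z^L=N^{-\alpha}$.

**Finite rank.** Let $F$ be convolution with a Fejér kernel. It is a self-adjoint Markov operator and a contraction on both $L^2_\pi$ and $\mathcal H$. Thus $F\mathcal K_\omega F$ satisfies Assumption 2, and its transition density is a trigonometric polynomial.

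On centred functions, $F\mathcal K_\omega F$ is again a positive rank one perturbation of an operator of norm at most $\rho$. As the degree of $F$ grows, $(F\mathcal K_\omega F-\mu)O_\omega\varphi\to0$, so its slow eigenpair converges to $(\mu,O_\omega\varphi)$. Assumption 3 therefore holds for large degree, after halving $\kappa$.

Pairs from $F\mathcal K_\omega F$ can be simulated by adding independent Fejér noise to both coordinates of pairs from $\mathcal K_\omega$. Lemma C.2 covers randomized estimators, so letting the degree tend to infinity transfers the lower bound to these finite rank operators. ∎
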